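# The Matrix–Vector Capacity of Noisy Multi-Layer Generalized Linear Channels with Gaussian Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ML-GAMP estimator of Zou, Zhang and Yang uses the weighting matrices of a multi-layer generalized linear model only through matrix–vector products. We determine how much information any receiver of this kind can decode. The model has fixed depth, i.i.d. Gaussian weights, Gaussian noise ahead of each activation, and componentwise activations that satisfy a moment bound and a mild non-degeneracy condition. Codewords fill one block of length $N$ and have fixed power.

For every finite schedule of products, and for $o(N)$ products in any adaptive order, we express the capacity through the state evolution. ML-GAMP with a superposition code attains every smaller rate in $O(N^2)$ operations. At every larger rate, the success probability tends to zero for all codes and all such receivers, even with unlimited computation. No uniqueness or stability of fixed points is assumed.

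With linear relays and a quantizing destination, the capacity under $o(N)$ products equals the Shannon capacity at every depth. With one-bit relays it can be far smaller. If the widths grow by a factor $1<\alpha<\pi/2$ per layer, the last hop is noisy enough and the relay noise is small enough, it decays exponentially in the depth while the Shannon capacity stays bounded away from zero. The constant $\pi/2$ is sharp.

## I. Introduction

### A. Problem Statement and Recap on ML-GAMP

We study communication through a multi-layer generalized linear model with $L$ layers. Layer $\ell$ maps $x^\ell\in\mathbb R^{N_\ell}$ to $x^{\ell+1}\in\mathbb R^{N_{\ell+1}}$ by
$$s^\ell=H^\ell x^\ell+\sigma_\ell\nu^\ell,\qquad x^{\ell+1}_a\sim\mathcal P_\ell(\cdot\,|s^\ell_a)\ \text{ independently over }a,\tag{1}$$
and the output is $y=x^{L+1}$. The entries of $H^\ell$ are i.i.d. $\mathcal N(0,1/N_\ell)$, the vector $\nu^\ell$ is standard Gaussian, and $\sigma_\ell>0$. The depth is fixed, $N=N_1\to\infty$, and $N_{\ell+1}/N_\ell\to\alpha_\ell\in(0,\infty)$. This describes a multi-hop network in which every relay antenna processes its own noisy sample.

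We assume (A1) throughout, and (A2) where stated.

- **(A1)** For $\ell<L$, $\int x^4\,\mathcal P_\ell(dx|s)\le K(1+s^4)$.
- **(A2)** For $\ell<L$, the mean $\int x\,\mathcal P_\ell(dx|s)$ is not a.e. constant in $s$. The law $\mathcal P_L(\cdot|s)$ is not a.e. constant in $s$.

Zou, Zhang and Yang [1] proposed ML-GAMP for estimation in such models and derived its state evolution (SE) heuristically. They observed that its alternating forward and backward passes converge faster than the layer-by-layer updates of ML-AMP [2]. They also argued that it is optimal, because its fixed-point equations are those of the replica analysis.

The SE of multi-layer AMP [3] and the replica formula [4] have since been proved under regularity conditions. This does not settle optimality. The equations can have several solutions, another receiver might use the same products better, and a code changes the equations. We therefore optimize over codes and receivers together.

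A *code of rate $R$* has at least $e^{NR}$ equiprobable codewords $x^1$ with $\|x^1\|^2=NP$, chosen without knowledge of the matrices. A *receiver* knows $y$, the code and the model parameters. It learns about the matrices only by requesting products $H^\ell u$ (type $\mathsf F_\ell$) or $(H^\ell)^{\top}w$ (type $\mathsf B_\ell$). Its requests and its decision are arbitrary measurable, randomized functions of what it has seen.

A *schedule* $\mathcal S$ is a finite word in the letters $\mathsf F_\ell,\mathsf B_\ell$ that does not depend on $N$. A run *follows* $\mathcal S$ if its requests split into consecutive, possibly empty groups whose types spell $\mathcal S$. The Shannon capacity $C_{\rm Sh}$ is the supremum of the rates achievable with vanishing error when the receiver knows the matrices completely.

### B. Contributions

**1)** For each schedule $\mathcal S$, we find the exact capacity $C(\mathcal S)$ of receivers that follow it with $o(N)$ products, and show that ML-GAMP attains it (Theorems 1 and 2). Area formulas for the rates of single-layer AMP and GAMP with matched codes appear in [5], [6]. They concern a prescribed receiver, whereas our converse covers all receivers. The use of superposition is suggested by the optimality of such codes under MMSE constraints [7] and by power allocation for AMP decoding [8].

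**2)** Under (A2), we find the capacity $C_{\rm mv}$ for $o(N)$ products in any order, with a strong converse (Theorem 3). The closest optimality results [9], [10] treat one layer, an i.i.d. input and a bounded number of iterations with regular update maps. Related lower bounds cover matrix–vector algorithms for PCA [11], $o(N)$ adaptive products for the unplanted perceptron [12], and polynomials of sublinear degree for the spiked Wigner model [13]. We also show that every code needs $\Omega(1/\varepsilon)$ iterations to come within $\varepsilon$ of $C_{\rm mv}$. Such a law is known for graph-based codes on the erasure channel [14].

**3)** We compare $C_{\rm mv}$ with $C_{\rm Sh}$. For amplify-and-forward chains (see [15] for their replica analysis), with or without a quantizer at the destination, the two are equal (Theorem 4). For one-bit relays with a weak last hop and small relay noise, the hidden layers can open a gap that is exponential in the depth and that no code removes (Theorem 5). The threshold is of Kesten–Stigum type, as in robust reconstruction on trees [16], but here it is a limit on access to the matrices rather than on information.

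*Notation.* The constants $K,c>0$ do not depend on $N$ and may change between lines. $\Pi_U$ is the orthogonal projection on $U$. We write $u\approx u'$ if $\|u-u'\|=o_{\mathbb P}(\sqrt N)$. Logarithms are natural.

## II. ML-GAMP as a Decoder

### A. Description of the Algorithm

Put $\rho_1=P$ and $d_\ell=\rho_\ell+\sigma_\ell^2$. The *scalar model* of layer $\ell$ has $s\sim\mathcal N(0,d_\ell)$ and $x\sim\mathcal P_\ell(\cdot|s)$. For $\ell<L$ it defines $\rho_{\ell+1}=\mathbb Ex^2$. Let $B,B'$ be independent Brownian motions. For $-\sigma_\ell^2<v\le\rho_\ell$ and $\gamma\ge0$, set $D=\sigma_\ell^2+v$, $\eta=1/D-1/d_\ell$, and
$$\omega=D\big(\eta s+B(\eta)\big),\qquad e=s/d_\ell-B(\eta),\qquad h=\gamma x+B'(\gamma).\tag{2}$$
For $\ell=L$ we always take $\gamma=\infty$, which means $h=x$.

Thus $\omega$ and $h$ observe $s$ and $x$ with precisions $\eta$ and $\gamma$, and they are sufficient statistics for the observations at lower precisions. We have $s=\omega+De$. The variable $e\sim\mathcal N(0,1/D)$ is independent of the values of $\omega$ at all precisions up to $\eta$. Define
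$$f_\ell=\mathbb E[x|\omega,h],\quad g_\ell=\mathbb E[e|\omega,h],\quad \Phi_\ell(v,\gamma)=\mathbb E(x-f_\ell)^2,\quad \Gamma_\ell(v,\gamma)=\alpha_\ell\,\mathbb Eg_\ell^2 ,$$
where $f_\ell$ and $\Phi_\ell$ are needed only for $\ell<L$. For the input, put $\Phi_0(p,\gamma)=p/(1+p\gamma)$.

Let $\mathcal S$ contain the letter $\mathsf B_1$ exactly $T$ times. A *profile* is a sequence $P\ge p_0\ge\dots\ge p_T=0$. The codeword is a sum $X_0+\dots+X_T$. Here $X_0$ is a known pilot of power $P-p_0$, and $X_t$ has power $p_{t-1}-p_t$.

> **Algorithm 1: ML-GAMP with successive decoding**
>
> *Initialize* $v_\ell=\rho_\ell$, $\gamma_\ell=0$ and $m^\ell,h^\ell,q^\ell,\omega^\ell=0$ for $1\le\ell\le L$. Set $\gamma_{L+1}=\infty$, $h^{L+1}=y$, $v_0=p_0$ and $\hat x=X_0$. Read $\mathcal S$ from left to right.
>
> *Letter $\mathsf F_\ell$:* $\ v_\ell\leftarrow\Phi_{\ell-1}(v_{\ell-1},\gamma_\ell)$, $\ m^\ell\leftarrow f_{\ell-1}(\omega^{\ell-1},h^\ell)$, $\ \omega^\ell\leftarrow H^\ell m^\ell-v_\ell q^\ell$. For $\ell=1$, use $m^1\leftarrow(\hat x+v_0h^1)/(1+v_0\gamma_1)$.
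>
> *Letter $\mathsf B_\ell$:* $\ \gamma_\ell\leftarrow\Gamma_\ell(v_\ell,\gamma_{\ell+1})$, $\ q^\ell\leftarrow g_\ell(\omega^\ell,h^{\ell+1})$, $\ h^\ell\leftarrow (H^\ell)^\top q^\ell+\gamma_\ell m^\ell$.
>
> The functions act componentwise, with the current scalar parameters. If the scalar does not change, skip the two vector updates.
>
> *After the $t$-th $\mathsf B_1$:* decode $X_t$ from $h^1-\gamma_1\hat x$, add the result to $\hat x$, and set $v_0\leftarrow p_t$.

The scalar updates form the SE. By Lemma 1(i) below, the $v_\ell$ never increase along it and the $\gamma_\ell$ never decrease. Let $\gamma^{[t]}$ be the value of $\gamma_1$ after the $t$-th $\mathsf B_1$, and put
$$C(\mathcal S)=\max_{\text{profiles}}\ \sum_{t=1}^TR_t,\qquad R_t=\frac12\log\frac{1+\gamma^{[t]}p_{t-1}}{1+\gamma^{[t]}p_t}.\tag{3}$$

**Theorem 1.** For every $R<C(\mathcal S)$ there are codes of rate $R$ that Algorithm 1 decodes with vanishing error. It uses at most one product per letter and $O(N^2)$ operations, counting an evaluation of $f_\ell$ or $g_\ell$ as one.

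*Remark 1.* Apart from the decoding step, this is the scalar-variance ML-GAMP of [1], with the variances taken from the SE. The variables $(Z,V,R,\Sigma)$ there are our $(\omega,v,h/\gamma,1/\gamma)$. Started with a forward pass, its schedule is
$$\mathcal S_T=(\mathsf F_1\cdots\mathsf F_L\,\mathsf B_L\cdots\mathsf B_1)^T.$$

*Remark 2.* Let "area" refer to the measure $dp\,d\gamma/\big(2(1+p\gamma)^2\big)$. The sum in (3) is the area of the staircase $\bigcup_t[0,p_{t-1}]\times[0,\gamma^{[t]}]$.

### B. Two Preliminary Lemmas

**Lemma 1.**

(i) $\Phi_\ell$ is nondecreasing in $v$ and nonincreasing in $\gamma$, and $\Gamma_\ell$ has the opposite monotonicities. Both are continuous, $\Phi_\ell\le\rho_{\ell+1}$, and $\Gamma_\ell\le\alpha_\ell/D$.

(ii) If $v<v'$, then $\alpha_\ell/\Gamma_\ell(v',\gamma)\ge\alpha_\ell/\Gamma_\ell(v,\gamma)+v'-v$.

(iii) Under (A2), $\Phi_\ell$ is strictly increasing in $v$, and $\Gamma_\ell>0$ whenever $v<\rho_\ell$ and $\gamma>0$.

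(iv) For $\ell<L$, $f_\ell$ and $g_\ell$ are continuous and grow at most linearly. The function $g_L$ is continuous in $\omega$, and $|g_L|\le K(|\omega|+\mathbb E[s^2|h]^{1/2})$.

*Proof.* (ii) This is Stam's inequality. Mark the variables at $v'$ by primes and put $\Delta=\omega-\omega'=D'e'-De$. The increment $e-e'$ is centered and independent of $(\omega',h)$. Hence $g'$ is the conditional mean, given $(\omega',h)$, of both $g$ and $\Delta/(v'-v)$. Also $\mathbb E g\Delta=\mathbb Ee\Delta=0$ and $\mathbb E\Delta^2=v'-v$. So $\mathbb Eg'^2\le\tau^2\mathbb Eg^2+(1-\tau)^2/(v'-v)$ for every $\tau$. Optimizing over $\tau$ gives the claim.

(i) The other monotonicities follow from sufficiency, and the bounds are immediate. Raising the precisions by at most $\delta$ adds observations that are, jointly with $(s,x,\omega,h)$, within $O(\sqrt\delta)$ in total variation of pure noise. So the MMSE of a bounded function of $(s,x)$ is uniformly continuous in $(\eta,\gamma)$. Truncation extends this to $s$ and $x$. Finally, $\Gamma_\ell=\alpha_\ell\big(D-\mathrm{mmse}(s|\omega,h)\big)/D^2$.

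(iii) Suppose $\Phi_\ell(v,\gamma)=\Phi_\ell(v',\gamma)$ with $v<v'$. Then $f(\omega,h)=f'(\omega',h)$ a.s. Given $(\omega',h)$, the variable $\omega$ has a positive density, so $f$ does not depend on $\omega$. For $\gamma>0$ we have $\partial_h\log p(h|\omega)=f-h/\gamma$, so $h$ is independent of $\omega$. For every $\gamma\ge0$ it follows that $\mathbb E[x|\omega]$ is constant. Gaussian convolution is injective, so this contradicts (A2).

Suppose next that $g=0$ a.s. and $v<\rho_\ell$. For bounded $\psi$ we have $\partial_\omega\mathbb E[\psi(h)|\omega]=\mathbb E[\psi(h)e|\omega]=0$. By injectivity, $h$ is independent of $s$. For $\gamma>0$ this contradicts (A2).

(iv) For $0<\gamma<\infty$, the posterior is the law of $(s,x)$ given $\omega$, tilted by $\exp(-\psi)$ with $\psi=(h-\gamma x)^2/(2\gamma)$. Dominated convergence gives continuity. By Jensen's inequality and (A1),
$$\mathrm{KL}(\text{posterior}\,\|\,\text{prior})+\mathbb E_{\rm post}\psi=-\log\mathbb E_{\rm prior}\exp(-\psi)\le\mathbb E_{\rm prior}\psi\le K(1+\omega^2+h^2).$$
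The second term on the left bounds $f$. The first bounds $g$, because $e$ is Gaussian under the prior. For $\gamma=0$, we have $g=0$ and (A1) bounds $f$. For $\ell=L$, apply the same argument to the law of $s$ given $h$, with $\psi=(\omega/D-\eta s)^2/(2\eta)$ and no tilt if $\eta=0$. ∎

The second lemma is a form of Bolthausen's conditioning technique [17]. Let $\Lambda$ collect the message, the code, the receiver's random seed and side information, and all the vectors $x^\ell,s^\ell$.

Fix a layer, drop its index, and put $n=N_\ell$, $A=\sqrt n\,H$ and $\bar x=x/\sqrt n$. By Gram–Schmidt we may assume that the forward requests $u_j$ are orthonormal, and likewise the backward requests $w_j$. A redundant request is replaced by any new direction. Let $U$ and $W$ be their current spans. The new part of reply $j$ is the *innovation*
$$z_j=\Pi_W^\perp Au_j\quad\text{or}\quad z_j=\Pi_U^\perp A^\top w_j .$$
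A minus sign marks a value just before request $j$. With sums over the forward requests made so far in this layer, define
$$a_j=\langle\bar x,u_j\rangle,\qquad D_0=\sigma^2+\|\bar x\|^2,\qquad D=D_0-\sum a_j^2,$$
$$r=\Pi_W^\perp(s-H\Pi_Ux)=\Pi_W^\perp\Big(s-\sum a_jz_j\Big),\qquad b_j=\frac{\langle r^-,w_j\rangle}{\sqrt n\,D}.$$

**Lemma 2.** Put $\xi=\Pi_U^\perp\bar x$. Given $\Lambda$ and all earlier replies, a forward and a backward innovation have the respective laws
$$\mathcal N\Big(\frac{a_j}{D^-}r^-,\ \frac{D}{D^-}\Pi_W^\perp\Big),\qquad \mathcal N\Big(b_j\Pi_U^\perp x,\ \Pi_U^\perp-\frac{\xi\xi^\top}{D}\Big).\tag{4}$$
This holds even if the requests depend on $\Lambda$.

*Proof.* Given $\Lambda$, the matrices are independent, and $A$ has density proportional to $\exp(-\|A\|_F^2/2-\|s-A\bar x\|^2/2\sigma^2)$. The replies restrict $A$ to the affine space on which $A\Pi_U$ and $\Pi_WA$ are fixed. The free block $A_\perp=\Pi_W^\perp A\Pi_U^\perp$ is therefore standard Gaussian conditioned on $A_\perp\xi+\sigma\Pi_W^\perp\nu=r$. Gaussian regression gives (4). ∎

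We can thus generate the innovations from i.i.d. standard Gaussian vectors $\zeta_j$ independent of $\Lambda$. Put $\kappa_j=a_j/\sqrt{DD^-}$, so that $\kappa_j^2=1/D-1/D^-$. Induction on the requests gives, for the forward innovations,
$$z_j=\Pi_W^\perp\big(a_je^-+\sqrt{D/D^-}\,\zeta_j\big),\qquad e=\frac{s}{D_0}-\sum\kappa_j\zeta_j,\qquad r=D\,\Pi_W^\perp e.\tag{5}$$
A backward innovation is $\Pi_U^\perp(b_jx+\zeta_j)$ plus a vector of norm $O_{\mathbb P}(1)$, and $b_j=\langle e,w_j\rangle/\sqrt n$.

### C. Proof of Theorem 1

**Step 1: Build the code.** We concatenate codes in Forney's manner. For each $\delta>0$ there are $\delta'>0$ and binary codes of rate at least $1-\delta$ that correct any $\delta'$ fraction of errors in linear time [18]. Direct sums and padding supply all large lengths. Encode the $t$-th part of the message with such an outer code.

Cut the coordinates into blocks of constant length $n_0$, setting any leftover coordinates to zero. For each $t$ and each block, draw an independent inner codebook of rate slightly below $R_t$, uniformly on the sphere of the required power. The outer bits select the inner words, which form $X_t$. The pilot, and the components with $R_t=0$, have one-word codebooks.

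The blocks of $x^1=\sum X_t$ are i.i.d., so $\|x^1\|^2/N=P+O_{\mathbb P}(N^{-1/2})$. We normalize the power in Step 4. We analyze the algorithm that adds the true $X_t$ to $\hat x$. It agrees with Algorithm 1 up to the first decoding error.

**Step 2: Define ideal iterates.** If $D_0=d_\ell+O_{\mathbb P}(N^{-1/2})$, the log-likelihood ratio of $\mathcal N(0,D_0I)$ to $\mathcal N(0,d_\ell I)$ at $s^\ell$ is $O_{\mathbb P}(1)$. By (A1) and induction on $\ell$, the law of $\Lambda$ is contiguous to the one in which the layers $(s^\ell,x^{\ell+1})$ are independent and have i.i.d. coordinates from the scalar model.

Let $\kappa_j^\circ$ and $b_j^\circ$ be the square roots of the SE increments of $1/(\sigma^2+v)$ and of $\gamma$. Set
$$e^\circ=s/d-\sum\kappa_j^\circ\zeta_j,\qquad\omega^\circ=s-(\sigma^2+v)e^\circ,\qquad h^\circ=\sum b_j^\circ(b_j^\circ x+\zeta_j),$$
and compute $m^\circ,q^\circ$ from them as in Algorithm 1. By the law of large numbers, their normalized inner products converge to expectations in (2).

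In that limit, $x-m$ is orthogonal to the current and earlier values of $m$ and $h$. For $\ell=1$ this holds because $m$ is the linear least-squares estimate. Likewise $e-q$ is orthogonal to all functions of the observations made so far. If primes denote earlier or current values, then
$$\mathbb E\,mm'=\rho-v',\quad\mathbb E\,mh'=\gamma'\rho,\quad\alpha\mathbb E\,qq'=\alpha\mathbb E\,eq'=\gamma',\quad\mathbb E\,q\omega'=0.\tag{6}$$

**Step 3: Show that every iterate $\approx$ its ideal version.** We use induction on the updates, and prove along with it that $e\approx e^\circ$ and $b_j\to b_j^\circ$.

The relation $\approx$ passes through a denoiser $f$. Indeed,
$$|f(t)-f(t^\circ)|^2\le M|t-t^\circ|^2+\sup_{t'}\big(|f(t')-f(t^\circ)|^2-M|t'-t^\circ|^2\big),$$
and the mean of the supremum tends to $0$ as $M\to\infty$, by Lemma 1(iv) and dominated convergence. For $g_L$, hold $y$ fixed.

Since idle updates are skipped, (6) shows that the successive $m$'s of a layer have a nonsingular limiting Gram matrix. So do the successive $q$'s.

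*Forward update.* By (6), $\Pi_Ux\approx m$ and $a_j\to\sqrt{v^--v}$. Hence $e\approx e^\circ$. Since $q\in W$, (5) gives
$$\Pi_W^\perp\omega\approx\Pi_W^\perp s-r\approx\Pi_W^\perp\omega^\circ.$$
To handle $\Pi_W$, test against an earlier request $q'$, with primes marking the values just after that update. From $H^\top q'=h'-\gamma'm'$ and (6),
$$\langle q',Hm-vq\rangle/n\to\gamma'\rho-\gamma'(\rho-v')-v\gamma'=\gamma'(v'-v).$$
The ideal value is $\alpha\mathbb E\,q'(\omega'+D'e'-De)=\gamma'(v'-v)$. Thus $\omega\approx\omega^\circ$.

*Backward update.* By (6), $\sqrt n\,w_j\approx(q-q^-)/b_j^\circ$ and $b_j\to b_j^\circ$. Hence $q\approx\sqrt n\sum b_jw_j$. Since $m\in U$,
$$\Pi_U^\perp h\approx\Pi_U^\perp\sum b_jz_j\approx\Pi_U^\perp h^\circ.$$
Test against an earlier request $m'$. From $Hm'=\omega'+v'q'$ and (6),
$$\langle m',H^\top q+\gamma m\rangle/n\to v'\gamma'+\gamma(\rho-v').$$
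The ideal value is $\gamma'\rho+(\gamma-\gamma')(\rho-v')$, which is the same. Thus $h\approx h^\circ$.

**Step 4: Decode.** Let $R_t>0$ and $\gamma=\gamma^{[t]}$. By Step 3,
$$h^1/\gamma-\hat x\approx X_t+\dots+X_T+\gamma^{-1/2}\zeta,$$
with $\zeta$ standard Gaussian and independent of the code and the message.

In one block of the right side, the cosine with the true inner word tends to $(1-e^{-2R_t})^{1/2}$ as $n_0\to\infty$. Any other word has cosine above $\beta>0$ with probability at most $(1-\beta^2)^{(n_0-1)/2}$. So maximum-correlation decoding errs with probability below $\delta'/2$ once $n_0$ is large. Ties have probability zero, so a perturbation of norm $o_{\mathbb P}(\sqrt N)$ changes $o_{\mathbb P}(N)$ decisions. The outer code then recovers $X_t$ with probability tending to one.

Finally, rescale $x^1$ to norm $\sqrt{NP}$. This moves it by $O_{\mathbb P}(1)$, which changes the log-likelihood of $s^1$ by $O_{\mathbb P}(1)$. By contiguity the error still vanishes. Fix a realization of the codebooks whose error is at most the average. ∎

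## III. The Converse and the Capacity

### A. Results of the Analysis

**Theorem 2.** Let $R>C(\mathcal S)$. For any codes of rate $R$, and any receivers that follow $\mathcal S$ and use $o(N)$ products, the probability of correct decoding tends to zero.

Now hold $v_0=p$ fixed and repeat forward and backward passes of the SE from its initial state. It converges monotonically to a fixed point $(v_\ell^*(p),\gamma_\ell^*(p))_{\ell\le L}$, and each $\gamma_\ell^*$ is nonincreasing in $p$. Define
$$C_{\rm mv}=\frac12\int_0^P\frac{\gamma_1^*(p)}{1+p\,\gamma_1^*(p)}\,dp.\tag{7}$$
This is the area under the graph of $\gamma_1^*$.

**Theorem 3.**

(a) $C_{\rm mv}=\sup_{\mathcal S}C(\mathcal S)=\lim_{T\to\infty}C(\mathcal S_T)$.

(b) Assume (A2), and let $R>C_{\rm mv}$. For any codes of rate $R$, and any receivers that use $o(N)$ products in any adaptive order, the probability of correct decoding tends to zero.

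(c) Assume (A2). There is $c>0$ such that $C(\mathcal S)\le C_{\rm mv}-c/(T+1)$ for every schedule with $T$ letters $\mathsf B_1$.

*Remark 3.* With $\sum_\ell N_\ell=O(N)$ products a receiver learns all the matrices and attains $C_{\rm Sh}$. So whenever $C_{\rm mv}<C_{\rm Sh}$, the budget $o(N)$ cannot be replaced by $O(N)$. The converse makes no claim about algorithms that read the matrices directly.

*Remark 4.* Theorems 1 and 2 justify the update order of [1]. Suppose $\mathcal S$ consists of $T$ iterations, each using every letter once, with $\mathsf F_\ell$ before $\mathsf B_\ell$. Then
$$C(\mathcal S)\le C(\mathcal S_T).$$
Indeed, in iteration $t$ the letter $\mathsf F_\ell$ reads $\gamma_\ell$ from iteration $t-1$. Every other argument comes from iteration $t$ or $t-1$, and in $\mathcal S_T$ it always comes from $t$. Induction with Lemma 1(i) gives the comparison for each profile.

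The layer-by-layer order $(\mathsf F_1\mathsf B_1\cdots\mathsf F_L\mathsf B_L)^T$ has capacity zero for $T<L$, because $\Gamma_\ell(v,0)=0$. In contrast, $C(\mathcal S_1)>0$ under (A2), by Lemma 1(iii) with $p_0=P/2$.

### B. Derivation Details

Let $k=o(N)$ bound the number of products. We attach a state to an arbitrary receiver. After $j$ requests, put
$$v_\ell(j)=\|\Pi_U^\perp x^\ell\|^2/N_\ell,\qquad\gamma_\ell(j)=\sum b_i^2,\qquad\gamma_{L+1}(j)=\infty,$$
where $U$ and the $b_i$ belong to layer $\ell$. We extend $\Phi_\ell$ and $\Gamma_\ell$ to $v>\rho_\ell$ by their values at $\rho_\ell$.

Steps 1 and 2 show that this state cannot outrun the SE. They hold for any input, with any side information, that is independent of the network and satisfies $\|x^1\|^2/N\to P$ in probability. Step 3 shows that the state limits the rate.

**Step 1: Decouple the layers.** The layers interact only through the norms $D_0$ and the $o(N)$ numbers $a_j,b_j$. We show that freezing these numbers costs a factor $e^{o(N)}$.

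Let $\theta$ denote the sequence of request types together with the vector of these numbers. For a deterministic $\theta$ with $d_\ell-\sum a_j^2\ge\sigma_\ell^2/2$ in every layer, define a law $\mathbb Q_\theta$ as follows.

- The input keeps its law. The layers $(s^\ell,x^{\ell+1})$ are independent of it and of each other, with i.i.d. coordinates from the scalar model.
- The receiver is forced to use the prescribed types. Its requests are arbitrary after its first deviation.
- Forward innovations follow (5) with $D_0=d_\ell$ and the prescribed $a_j$. Backward innovations are $\Pi_U^\perp o_j$, where $o_j=b_jx+\zeta_j$.

For a forward request put $o_j=\kappa_js+\zeta_j$. Then $e=s/D-\sum\kappa_io_i$, and
$$z_j=\Pi_W^\perp\Big(\sqrt{D/D^-}\,o_j-a_j\sum_{i<j}\kappa_io_i\Big).$$
So under $\mathbb Q_\theta$ all replies are computed from the Gaussian observations $o_j$. The accumulated precision is $1/D-1/d_\ell$ on $s^\ell$ and $\sum b_i^2$ on $x^\ell$.

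We compare the densities of $\Lambda$ and the innovations under the true law $\mathbb P$ and under $\mathbb Q_\theta$. Each innovation carries Lebesgue measure on its subspace. In one layer, put $\tilde r=s-\sum a_jz_j$, summing over all its forward requests. Later forward innovations are orthogonal to $w_i$, so $\langle r^-,w_i\rangle=\langle\tilde r,w_i\rangle$. Let $D_i$ and $U_i$ be the values at backward request $i$. Let $\Sigma$ have eigenvalue $D_i$ on $w_i$, and the final $D$ on the final $W^\perp$.

Under $\mathbb Q_\theta$, the vector $s$ and the innovations of this layer contribute the factor
$$\prod_j\mathcal N(z_j;0,I)\cdot\mathcal N(\tilde r;0,\Sigma)\cdot\prod_{i\text{ backward}}\exp\Big(b_i\langle z_i,x\rangle-\tfrac12b_i^2\|\Pi_{U_i}^\perp x\|^2\Big).\tag{8}$$
To see this, start from $\mathcal N(s;0,D_0I)$. At a forward request apply, on $W^\perp$, the identity
$$\mathcal N(r^-;0,D^-I)\,\mathcal N\big(z_j;a_jr^-/D^-,(D/D^-)I\big)=\mathcal N(z_j;0,I)\,\mathcal N(r;0,DI).$$
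At a backward request, split off the component of $r^-$ along $w_i$.

Under $\mathbb P$, the backward covariance in (4) is at most the identity and has determinant $\sigma^2/D$. Hence the true factor is at most $(D_0/\sigma^2)^{k/2}$ times (8), evaluated at the actual $D_0$ and $\theta$.

Let $Z$ be the matrix whose columns are the forward innovations. Let $\delta_N\to0$ slowly, and let $\mathcal E$ be the event that in every layer
$$|D_0-d_\ell|\le\delta_N,\qquad\|s\|+\|Z\|_{\rm op}\le K\sqrt N,\qquad\sum_{i\text{ backward}}\langle z_i,x\rangle^2\le K'N^2 .$$
For suitable $K,K'$ we have $\mathbb P(\mathcal E)\to1$, for the following reasons.

- The bounds on $D_0$ and $s$ follow from (A1) by induction on $\ell$.
- Since $\|r\|\le\|s\|+\|H\|\|x\|$, the conditional means of the columns of $Z$ form a matrix of Frobenius norm $O(\sqrt N)$ with high probability. The centered columns are conditionally Gaussian with covariance at most $I$. Each unit bilinear form in them is therefore 1-subgaussian, and a net argument bounds their operator norm by $O(\sqrt N)$.
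- The last bound follows from $\langle z_i,\bar x\rangle=\langle\tilde r-\sigma\nu,w_i\rangle$ and Bessel's inequality.

On $\mathcal E$ we have $\|\tilde r\|=O(\sqrt N)$, so $\theta$ lies in a Euclidean ball of constant radius. For each type sequence take a $\delta_N$-net of this ball. If $k\log(1/\delta_N)=o(N)$, there are $e^{o(N)}$ points $\hat\theta$ in all. Let $\mathcal E_{\hat\theta}$ be the part of $\mathcal E$ on which the types agree and $\|\theta-\hat\theta\|\le\delta_N$.

On $\mathcal E_{\hat\theta}$, replacing $(D_0,\theta)$ by $(d_\ell,\hat\theta)$ changes $\tilde r$ by $O(\delta_N\sqrt N)$ and every eigenvalue of $\Sigma$ by $O(\delta_N)$. By Cauchy–Schwarz, the last exponent in (8) changes by $O(\delta_NN)$ in total. So the logarithm of (8) changes by $o(N)$. For every event $\mathcal A$ determined by $\Lambda$ and the replies, we obtain
$$\mathbb P(\mathcal A)\le o(1)+e^{o(N)}\max_{\hat\theta}\mathbb Q_{\hat\theta}(\mathcal A\cap\mathcal E_{\hat\theta}).\tag{9}$$
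On $\mathcal E_{\hat\theta}$, the deterministic numbers $\hat v_\ell(j)=\rho_\ell-\sum\hat a_i^2$ and $\hat\gamma_\ell(j)=\sum\hat b_i^2$ are within $O(\delta_N)$ of the actual state.

**Step 2: Bound the state.**

**Lemma 3.** Let $(Y_i,O_i)_{i\le n}$ be i.i.d., with $\mathbb EY_1^2<\infty$ and $M=\mathrm{mmse}(Y_1|O_1)$. Let $V$ be a random subspace of dimension at most $k=o(n)$ that is conditionally independent of $Y$ given $O$. For all $K,\varepsilon>0$ there is $c>0$ such that, for large $n$ and uniformly in $V$,
$$\Pr\big(\|Y\|\le K\sqrt n,\ \|\Pi_V^\perp Y\|^2\le n(M-\varepsilon)\big)\le e^{-cn}.$$

*Proof.* Put $M_\tau=\mathbb E\inf_t\mathbb E\big[(1-e^{-\tau(Y_1-t)^2})/\tau\,\big|\,O_1\big]$. The inner function is continuous on the compact set $t\in[-\infty,\infty]$ and increases as $\tau\downarrow0$. Its minimum therefore tends to the conditional variance, and $M_\tau\uparrow M$. Fix $\tau$ with $M_\tau\ge M-\varepsilon/4$. If $\hat Y$ is conditionally independent of $Y$ given $O$, Chernoff's bound gives
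$$\Pr\big(\|Y-\hat Y\|^2\le n(M-\varepsilon/2)\big)\le e^{\tau n(M-\varepsilon/2)}(1-\tau M_\tau)^n\le e^{-\tau\varepsilon n/4}.$$
Apply this to a $\sqrt{\varepsilon n/2}$-net of the ball of radius $K\sqrt n$ in $V$, which has $e^{o(n)}$ points. ∎

**Lemma 4.** For each $\varepsilon>0$, with probability tending to one, for all $j$ and $\ell$,
$$v_{\ell+1}(j)\ge\Phi_\ell\big(v_\ell(j),\gamma_{\ell+1}(j)\big)-\varepsilon\quad(1\le\ell<L),\qquad\gamma_\ell(j)\le\Gamma_\ell\big(v_\ell(j),\gamma_{\ell+1}(j)\big)+\varepsilon.\tag{10}$$

*Proof.* By (9), it suffices to show that a violation on $\mathcal E_{\hat\theta}$ has $\mathbb Q_{\hat\theta}$-probability at most $e^{-cN}$, uniformly in $\hat\theta,j,\ell$.

Round $\hat v_\ell(j)$ down to $v$, and $\hat\gamma_{\ell+1}(j)$ up to $\gamma$, on a fixed finite grid. Choose the grid so that $\Phi_\ell$ and $\Gamma_\ell$ change by at most $\varepsilon/4$. After request $j$, add independent Gaussian observations of $s^\ell$ and $x^{\ell+1}$ that raise the precisions to those of $(v,\gamma)$. The resulting vectors $(s^\ell,x^{\ell+1},\omega,h,e)$ have i.i.d. coordinates distributed as in (2).

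By sufficiency, the first $j$ requests are conditionally independent of $(s^\ell,x^{\ell+1})$ given $O=(\omega,h)$. Lemma 3, applied to $Y=x^{\ell+1}$ and the forward span of layer $\ell+1$, gives the first inequality.

Next apply Lemma 3 to the Gaussian vector $Y=e=(s^\ell-\omega)/D$ and the backward span $W$ of layer $\ell$. The norm of $e$ concentrates exponentially, and $\mathbb Ee^2-\mathrm{mmse}(e|O)=\Gamma_\ell/\alpha_\ell$ in the scalar model. So, outside probability $e^{-cN}$,
$$\|\Pi_We\|^2/N_\ell\le\Gamma_\ell(v,\gamma)+\varepsilon/4 .$$

It remains to compare the left side with $\gamma_\ell(j)$. Let $e_i$ be the value of $e$ at backward request $i$. Then $\langle e_i,w_i\rangle$ equals $\langle\tilde r,w_i\rangle/D_i$ computed with $\hat\theta$. On $\mathcal E_{\hat\theta}$, the vector of these numbers is within $o(\sqrt N)$ of $(\sqrt{N_\ell}\,b_i)_i$.

Moreover, $e_i-e=\sum_{i'>i}\kappa_{i'}\zeta_{i'}$, where the sum includes the added observation. The $w_i$ with $i<i'$ are orthonormal and are determined before $\zeta_{i'}$, so all the $\langle\zeta_{i'},w_i\rangle$ with $i<i'$ are i.i.d. standard normal. Hence $\sum_i\langle e_i-e,w_i\rangle^2$ is dominated by $2/\sigma_\ell^2$ times a chi-square variable with $k$ degrees of freedom. For any $\varepsilon'>0$, it exceeds $\varepsilon'N$ with exponentially small probability. The second inequality follows. ∎

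**Step 3: Bound the rate by an area.** Now let the input be a code of rate $R$, with no side information. Define $p(j)\in[0,P]$ by
$$\frac1{p(j)}=\max_{0\le i\le j}\Big(\frac1{v_1(i)}-\gamma_1(i)\Big),\qquad\text{so that}\quad v_1(j)\ge\Phi_0\big(p(j),\gamma_1(j)\big).\tag{11}$$
This sequence acts as a power profile for an arbitrary code. Put $\mathcal R=\bigcup_j[0,p(j)]\times[0,\gamma_1(j)]$.

**Lemma 5.** For each $\varepsilon>0$, $\ \mathbb P(\text{correct decoding and area}(\mathcal R)\le R-\varepsilon)\to0$.

*Proof.* Cut the run into segments that start at time $i_0=0$ and at the times $i_1<i_2<\cdots$ when $p$ strictly decreases. At these times (11) is an equality, and $\gamma_1$ does not change. If $\Delta_t$ is the increase of $\gamma_1$ during segment $t$, integration gives
$$\text{area}(\mathcal R)=\sum_t\tfrac12\log\big(1+\Delta_tv_1(i_t)\big).$$

There are at most $2^k$ sets of cut times. By (9) we may fix one of them, fix $\hat\theta$, and work under $\mathbb Q_{\hat\theta}$.

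Let $m_t=\sqrt N\sum\hat a_ju_j$, summed over the $\mathsf F_1$ requests up to time $i_t$. On $\mathcal E_{\hat\theta}$ we have $\|x^1-m_t\|^2\le N\tilde v_t$, where $\tilde v_t=\hat v_1(i_t)+K\delta_N$. The numbers $\beta_t=\hat\Delta_t\tilde v_t$ are deterministic. Unless our event is empty, they are nonnegative, have bounded sum, and satisfy
$$\sum_t\tfrac12\log(1+\beta_t)\le R-\varepsilon+o(1).$$

Following the usual auxiliary-channel method [19], define $\mathbb Q'$ by generating the observations of $x^1$ in segment $t$ from a fresh draw of $\mathcal N(m_t,\tilde v_tI)$ instead. Under $\mathbb Q'$ the decision is independent of the message, so it is correct with probability at most $e^{-NR}$.

Segment $t$ has a sufficient statistic $\hat\Delta_t^{1/2}x^1+\zeta$, with $\zeta$ standard Gaussian given the past. Its contribution to $\log(d\mathbb Q_{\hat\theta}/d\mathbb Q')$ is $\frac N2\log(1+\beta_t)+G_t$, where
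$$G_t=\frac{\|\mu+\zeta\|^2}{2(1+\beta_t)}-\frac{\|\zeta\|^2}2,\qquad\mu=\hat\Delta_t^{1/2}(x^1-m_t).$$
Let $\tau>0$ and $\tau'=\tau/(1+\beta_t)$. When $\|\mu\|^2\le N\beta_t$, a Gaussian integral gives
$$\log\mathbb E[e^{\tau G_t}\mid x^1,\text{past}]\le\frac N2\big(\tau'\beta_t-\log(1+\tau'\beta_t)+\tau'^2\beta_t\big)\le\frac N2\tau^2\beta_t .$$
Multiply these bounds and take $\tau$ small. The probability that $\mathcal E_{\hat\theta}$ holds and $\sum G_t>\varepsilon N/3$ is then at most $e^{-cN}$. On the rest of our event the likelihood ratio is at most $e^{N(R-\varepsilon/2)}$, so correct decoding there has probability at most $e^{-\varepsilon N/2}$. ∎

**Step 4: Prove Theorem 2.** Suppose that (10) holds and that $v_\ell(0)\ge\rho_\ell-\varepsilon$ for all $\ell$. Let $p_{t-1}$ be the value of $p(j)$ at the end of the group belonging to the $t$-th $\mathsf B_1$. Up to that time, $p(j)\ge p_{t-1}$.

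Each group changes one coordinate of the state, and (10) or (11) bounds that coordinate in terms of the others. Use Lemma 1(i) and induction on the letters of $\mathcal S$. At the end of each group, every $v_\ell(j)$ is at least its SE value for this profile minus $\varepsilon'$, and every $\gamma_\ell(j)$ is at most its SE value plus $\varepsilon'$. By uniform continuity, $\varepsilon'\to0$ as $\varepsilon\to0$, uniformly over profiles.

So $\mathcal R\subset\bigcup_t[0,p_{t-1}]\times[0,\gamma^{[t]}+\varepsilon']$, and its area is at most $C(\mathcal S)+P\varepsilon'$. Lemma 5 finishes the proof. ∎

**Step 5: Prove Theorem 3.**

(a) Monotonicity gives $\gamma^{[t]}\le\gamma_1^*(p_{t-1})$ for every schedule and profile, so $C(\mathcal S)\le C_{\rm mv}$. Conversely, fix $M$ and let the profile stay at each level $iP/M$, $i=M,\dots,1$, for at least $\lfloor T/M\rfloor$ iterations of $\mathcal S_T$. As $T\to\infty$, the staircase reaches height $\gamma_1^*(iP/M)-o(1)$ at each level. Now let $M\to\infty$.

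(b) The number of groups is now unbounded, so the errors in (10) could accumulate. We prevent this with a strict barrier, built from the fixed point at a slightly smaller power.

Fix $0<p<p'\le P$, and write $v_\ell^*,\gamma_\ell^*$ for the fixed point at $p$. Put $\bar v_0=p'$. By strict monotonicity of $\Phi_{\ell-1}$ we can choose, successively for $\ell=1,\dots,L$,
$$v_\ell^*<\bar v_\ell<\Phi_{\ell-1}(\bar v_{\ell-1},\gamma_\ell^*)\le\rho_\ell .$$
In particular $v_\ell^*<\rho_\ell$. Lemma 1(iii) and backward induction give $\gamma_\ell^*>0$. Lemma 1(ii) then gives $\Gamma_\ell(\bar v_\ell,\gamma_{\ell+1}^*)<\gamma_\ell^*$.

Take $\varepsilon$ smaller than the slack in all these strict inequalities. With probability tending to one, (10) holds and the state starts in the set
$$\{v_\ell\ge\bar v_\ell\ \text{ and }\ \gamma_\ell\le\gamma_\ell^*\ \text{ for all }\ell\}.$$
Each request changes one coordinate. By (10) and (11), it cannot move the state out of this set while $p(j)\ge p'$. Hence $p(j)\ge p'$ implies $\gamma_1(j)\le\gamma_1^*(p)$.

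Apply this to consecutive points of the grid $iP/M$. The region $\mathcal R$ has bounded height, and for $p\ge2P/M$ it lies below $\gamma_1^*(p-2P/M)$. Since $\gamma_1^*$ is monotone and bounded, the area of $\mathcal R$ is at most $C_{\rm mv}+O(1/M)$. Lemma 5 finishes the proof.

(c) Part (b) showed that $\gamma_1^*(P/2)>0$. Let $p<p'\le P/2$. From $v_1^*=\Phi_0(p,\gamma_1^*)$ and monotonicity, $v_1^*(p')-v_1^*(p)\ge c(p'-p)$. Lemma 1(i) and (ii) then give $\gamma_1^*(p)-\gamma_1^*(p')\ge c(p'-p)$.

A profile cuts $[0,P/2]$ into at most $T+1$ intervals. On such an interval $(a,b)$ the staircase has height at most $\gamma_1^*(b)$, so it misses an area of at least $c(b-a)^2$. By Cauchy–Schwarz, the total is at least $c/(T+1)$. ∎

## IV. Two Examples

### A. Setup and Results

In **Example 1**, the relays are linear: $x^{\ell+1}=\beta_\ell s^\ell$ with $\beta_\ell\ne0$ for $\ell<L$. The destination sees either $s^L$, or the cell containing each coordinate of $s^L$ in a finite partition of $\mathbb R$ into intervals. These are real-valued versions of the networks simulated in [1].

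**Theorem 4.** In Example 1, $C_{\rm mv}=C_{\rm Sh}$ for every depth, all aspect ratios and all positive noise levels.

In **Example 2**, every activation is the sign function, $P=1$, and $\alpha_\ell=\alpha>1$. The relay noise is $\sigma_1=\dots=\sigma_{L-1}=\sigma$, and the last hop has $\sigma_L=\varsigma$. We let $N\to\infty$ first, and then vary $L\ge2$ with $\alpha,\sigma,\varsigma$ fixed. Put
$$\lambda=\frac{2\alpha}{\pi(1+\sigma^2)}.$$

**Theorem 5.** In Example 2:

(a) If $\lambda>1$, then $\inf_LC(\mathcal S_1)>0$.

(b) If $\alpha<\pi/2$, there is $\varsigma_0(\alpha)$ such that $C_{\rm mv}=\Theta(\lambda^L)$ as $L\to\infty$, for all $\varsigma\ge\varsigma_0$ and all $\sigma>0$.

(c) For all $\alpha>1$ and $\varsigma>0$ there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and every $L$,
$$C_{\rm Sh}\ge\frac1{600(1+\varsigma^2)}.$$

*Remark 5.* When (b) and (c) both apply, a constant rate is possible at every depth, but in deep networks no code attains it with $o(N)$ products. For $\alpha>\pi/2$ and small $\sigma$, a single iteration already gives a constant rate.

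### B. Proof of Theorem 4

Theorems 1 and 3(a) give $C_{\rm Sh}\ge C_{\rm mv}$. For the reverse inequality, we show that with Gaussian input a bounded number of products approximates the posterior mean. Lemma 4 then bounds the true MMSE from below.

**Step 1: Pass to Gaussian input.** Take codes of rate $R$ with vanishing error. Multiply the codeword by a Haar orthogonal matrix known to the receiver, and rescale it randomly so that it has law $\mathcal N(0,PI)$. The rotation is absorbed in $H^1$, and the rescaling moves the codeword by $O_{\mathbb P}(1)$. By contiguity the message is still decodable. Fano's inequality gives $R\le\liminf I_N$, where $I_N=I(x^1;y|H)/N$ for Gaussian input and $H$ denotes all the matrices.

Let $O_p$ be a Gaussian observation of $x^1$ with precision $1/p-1/P$. Given $O_p$, the input has covariance $pI$. Put $M_N(p)=\mathrm{mmse}(x^1|y,H,O_p)/N$. Apply the I-MMSE identity [20] to both terms of
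$$I(O_p;y,H)=I(O_p;x^1)-I(O_p;x^1|y,H),$$
and let $p\downarrow0$. This gives the first identity below. The second restates (7).
$$I_N=\frac12\int_0^P\frac{p-M_N(p)}{p^2}\,dp,\qquad C_{\rm mv}=\frac12\int_0^P\frac{p-v_1^*(p)}{p^2}\,dp .$$
Revealing $s^1$ shows that the first integrand is at most $N_2/(N\sigma_1^2)$. By Fatou's lemma, it suffices to prove that $\liminf M_N(p)\ge v_1^*(p)$.

**Step 2: Bound every estimator that uses boundedly many products.** Give the receiver $O_p$ as side information. The coordinates of $(x^1,O_p)$ are i.i.d., so the proof of Lemma 4 also yields $v_1(j)\ge\Phi_0(p,\gamma_1(j))-\varepsilon$.

Append the estimate $\hat x$ as a last $\mathsf F_1$ request. A run with a bounded number $k$ of products follows $\mathcal S_k$. The induction in the proof of Theorem 2 gives
$$\|x^1-\hat x\|^2/N\ge v_1^*(p)-o_{\mathbb P}(1).\tag{12}$$

**Step 3: Approximate the posterior mean.** Let $\vartheta$ consist of $(x^1-\mathbb E[x^1|O_p])/\sqrt p$ and $\nu^1,\dots,\nu^{L-1}$. It is a standard Gaussian vector of dimension $n=O(N)$, and $H^Lx^L$ is affine in it.

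The negative log-likelihood of one output, as a function of its noiseless value, has second derivative in $[0,\sigma_L^{-2}]$. The lower bound is Prékopa's theorem, and the upper bound holds for every Gaussian convolution. Let $\mathcal H$ be the event that $\|H^\ell\|\le K$ for all $\ell$, whose probability tends to one. On $\mathcal H$, the posterior of $\vartheta$ has a 1-strongly convex potential with a $K'$-Lipschitz gradient. One gradient costs $2L$ products.

By [21, Theorem 1], after $i$ steps of size $\tau\le2/(1+K')$, the unadjusted Langevin algorithm is within Wasserstein-2 distance
$$(1-\tau)^iW_0+1.65K'\sqrt{\tau n}$$
of such a law, where $W_0$ is the initial distance. Starting from zero gives $\mathbb EW_0^2=n$.

For any $\delta>0$, the average of a bounded number of independent runs of bounded length therefore gives an estimate with $\mathbb E[\|\hat x-x^1\|^2\mathbf 1_{\mathcal H}]\le N(M_N(p)+\delta)$. Together with (12), this proves the claim. ∎

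### C. Proof of Theorem 5

**Step 1: Bound the scalar maps.** Let $\ell<L$, $d=1+\sigma^2$, $\varkappa=(1-v)/d$ and $\mu=\mathbb E[x|\omega]$. Gaussian integration gives
$$\mathbb E\mu^2=\frac2\pi\arcsin\varkappa,\qquad\alpha\,\mathbb E(\partial_\omega\mu)^2=\frac{\lambda}{\sqrt{1-\varkappa^2}} .$$
Let $p_\pm$ be the densities of $h$ given $x=\pm1$, and $\bar p$ its density given $\omega$. Then
$$g=\partial_\omega\log\bar p=\partial_\omega\mu\cdot\frac{p_+-p_-}{2\bar p}.$$
By convexity, $\int(p_+-p_-)^2/\bar p\le e^{4\gamma}-1\le4\gamma e^{4\gamma}$. At $v=1$ we have $\Gamma_\ell=\lambda\mathbb Ef^2\ge\lambda\gamma/(1+\gamma)$, by comparison with the linear estimator. Finally, $\partial_\gamma\Phi_\ell=-\mathbb E\,\mathrm{Var}(x|\omega,h)^2\ge-\Phi_\ell$, where the identity is from [22]. Therefore
$$\frac{\lambda\gamma}{1+\gamma}\le\Gamma_\ell(v,\gamma)\le\frac{\lambda\gamma e^{4\gamma}}{\sqrt{1-\varkappa^2}},\qquad\Phi_\ell(v,\gamma)\ge e^{-\gamma}\,\frac2\pi\arccos\varkappa.\tag{13}$$

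**Step 2: Prove the lower bounds in (a) and (b).** Run $\mathcal S_1$ with $p_0=1$. Then $\gamma_L=2\alpha/(\pi(1+\varsigma^2))$, and (13) gives $1/\gamma_\ell\le(1+1/\gamma_{\ell+1})/\lambda$. So $1/\gamma_1$ is bounded if $\lambda>1$, and is $O(\lambda^{-L})$ if $\lambda<1$. Now use $C(\mathcal S_1)\ge\frac12\log(1+\gamma_1)$.

**Step 3: Prove the upper bound in (b).** Choose $\epsilon>0$ and then $\gamma_0>0$, depending only on $\alpha$, such that
$$\varrho:=\frac{2\alpha e^{4\gamma_0}}{\pi\sqrt{1-\epsilon^2}}<1,\qquad e^{-\gamma_0}\frac2\pi\arccos\epsilon>1-\epsilon.$$
Take $\varsigma_0^2=\alpha/\gamma_0$, so that $\Gamma_L\le\gamma_0$ for $v\ge0$. Put
$$\bar v_1=0,\qquad\bar v_{\ell+1}=\min\Big\{1-\epsilon,\ e^{-\gamma_0}\frac2\pi\arccos\frac{1-\bar v_\ell}d\Big\}.$$
We have $\bar v_2>0$, and $\arccos(1-v)$ is concave on $[0,1]$. So $\bar v_\ell$ grows at least geometrically until it equals $1-\epsilon$, at an index $\ell_0$ that does not depend on $L$.

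Put $\bar\gamma_L=\gamma_0$. Put $\bar\gamma_\ell=\varrho\bar\gamma_{\ell+1}$ for $\ell\ge\ell_0$, and $\bar\gamma_\ell=e^{4\gamma_0}(1-d^{-2})^{-1/2}\bar\gamma_{\ell+1}$ for $\ell<\ell_0$. For large $L$ all these numbers are at most $\gamma_0$. By (13), the SE then never leaves the set $\{v_\ell\ge\bar v_\ell,\ \gamma_\ell\le\bar\gamma_\ell\}$, whatever $p$ is.

Hence $\sum_\ell\gamma_\ell^*$ is bounded, uniformly in $L$ and $p$. For $\ell\ge\ell_0$, (13) gives $1-v_{\ell+1}^*\le\gamma_{\ell+1}^*+\varrho(1-v_\ell^*)$, so $\sum_\ell(1-v_\ell^*)$ is bounded too. Since $\varkappa\le1/d<1$, multiplying the upper bounds on $\Gamma_\ell$ in (13) gives $\gamma_1^*(p)\le K\lambda^L$, with $K$ independent of $L$ and $p$. By (7), $C_{\rm mv}\le K\lambda^L/2$.

**Step 4: Prove (c).** We follow wrong messages through the layers, as in the distinguishability argument of [23]. Put $\beta=(1+\varsigma^2)^{-1/2}$ and $R=\beta^2/600$. By the Gilbert–Varshamov bound, there is a code of rate $R$ in $\{\pm1\}^N$ with minimum distance at least $N/4$. Choose $\delta\le1/24$ with $h_2(\delta)\,\alpha/(\alpha-1)\le R$, where $h_2$ is the binary entropy, and put $\sigma_0=\delta$.

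A *path* is a sequence of sign vectors $z^1,\dots,z^L$ in which $z^1$ is a codeword and each $z^{\ell+1}$ is within Hamming distance $\delta N_{\ell+1}$ of $\mathrm{sign}(H^\ell z^\ell)$. The relay noise flips each sign with probability $(\arctan\sigma)/\pi<\delta$. So the true sequence is a path with probability tending to one.

At layer $\ell$, the paths from wrong codewords end in at most $e^{(2R+o(1))N_\ell}$ points. These points do not depend on $H^\ell$ or $\nu^\ell$.

Suppose such a point $z$ has distance at least $N_\ell/4$ from $x^\ell$. The coordinates of $H^\ell z$ and $s^\ell$ then have correlation at most $1/2$, so their signs differ independently with probability at least $1/3$. By Hoeffding's inequality, the fraction of differences is below $1/4+\delta$ with probability at most $e^{-N_{\ell+1}/288}$. Since $2R\le1/300$, a union bound and induction show that, with high probability, all wrong paths keep relative distance at least $1/4$ from the true one.

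In the last hop, a coordinate of $\mathrm{sign}(H^Lz^L)$ agrees with $y$ with probability $\frac12+\frac1\pi\arcsin\beta$ for the true path. For such a wrong path the probability is at most $\frac12+\frac1\pi\arcsin(\beta/2)$. Accept a path if its fraction of agreements exceeds the midpoint of these two values.

The true path is accepted with probability tending to one. A wrong endpoint is accepted with probability at most $e^{-\beta^2N_{L+1}/(8\pi^2)}$, and $2R<\beta^2/(8\pi^2)$. So with probability tending to one, only the true codeword starts an accepted path. ∎

## V. Conclusions

For the noisy Gaussian-weight model (1) with single-block codes, ML-GAMP with successive decoding attains the capacity of every finite schedule of matrix–vector products. Under (A2), its limiting rate (7) is the capacity of all receivers that use $o(N)$ products. This optimality holds even when the SE has several fixed points.

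Whether that rate is the Shannon limit depends on the network. It is the Shannon limit for linear relays with a quantizing destination. For deep networks of one-bit relays it can be exponentially smaller. We have not treated coding across several channel realizations, transmitters that know the matrices, or polynomial-time receivers that read the matrices directly.
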